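# The Price of Reusing mRR-Sets in Adaptive Seed Selection under Independent Cascade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive minimum cost seed selection (AMCSS) buys seeds round by round until $\eta$ of the $n$ users of a network are influenced. The recent method GAAS saves time by reusing multi-root reverse reachable sets (mRR-sets): a set is kept if it avoids the newly activated nodes, and is redrawn from its roots otherwise. We ask how much seed cost this reuse can add.

We study the independent cascade model with one seed per round. To separate the update rule from sampling error, we assume that each seed has at least half the best *expected* coverage-to-cost ratio. The rule turns out to be biased, although it never overestimates coverage. With unit costs, its price is governed by the number $D$ of steps that a cascade can last. The expected cost is $O(D(\mathrm{OPT}+D)\log^4 n)$, and there are instances with $\mathrm{OPT}\ge D$ on which it is $\tilde\Omega(D\cdot\mathrm{OPT})$ under the regeneration schedule of GAAS. The rule therefore has a polylogarithmic ratio on networks whose in-weights are bounded away from one, but its ratio can be $\tilde\Omega(\eta^{1/4})$ in general. With arbitrary costs and regeneration only when the threshold halves, the worst-case ratio is $\Theta(\eta)$, already for $D=2$.

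## 1 INTRODUCTION

An advertiser who observes each cascade before paying for the next seed can reach a target audience cheaply. With exact influence values, the greedy policy for this AMCSS problem costs at most $4(1+\ln\eta)$ times the optimum [5]. In practice the values are estimated from mRR-sets [2], and generating these sets in every round dominates the running time.

Guo, Feng, Li and Shi [1] avoid most of this work in their GPU method GAAS. They store only the nodes of each mRR-set. After a cascade, a *clean* set, which contains no activated node, is kept. A *polluted* set retains its surviving roots and is searched again with new coin flips. They report large speedups, show that the roots stay uniform, and state an $O(\ln\eta)$ guarantee on the premise that an updated set is distributed like a fresh one.

Uniform roots are not enough for this premise. Large sets are polluted more often than small ones, so the pool drifts toward realizations with few live edges. There is also an opposing force: when a root is activated, its set is redrawn whatever its size. This raises the question we study. *Can the drift hide the best seeds for long, or does the pool repair itself in time?*

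We show that, with unit costs, the answer depends on how long cascades last. Our results concern the independent cascade model and the *reuse policies* of Definition 2.2, which pick one seed per round by expected coverage.

- We prove that reuse can only lower the expected coverage of a node (Lemma 4.1).
- For unit costs and cascade depth $D$, we bound the expected cost by $O(D(\mathrm{OPT}+D)\log^4n)$ (Theorem 4.6). To our knowledge, this is the first guarantee for the rule that accounts for its bias.
- We show that the factor $D$ is necessary. Even if the pool may be regenerated $r$ extra times, the ratio can be $\Omega(D/(1+r))$ with $\eta=\Theta(D^4\ln^2D)$ (Theorem 5.1). Hence the rule has no guarantee of the form $O(\ln\eta)\cdot\mathrm{OPT}+O(1)$, the form stated in [1, Theorem 4.6].
- For arbitrary costs and no early regeneration, we determine the worst-case ratio to be $\Theta(\eta)$ (Theorems 4.7 and 5.3).

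## 2 PRELIMINARIES

### 2.1 Diffusion Model and Problem

The network $G=(V,E)$ is directed, with $n$ nodes, edge probabilities $p(e)$ and costs $c(v)\in(0,1]$. In the independent cascade model [9], a *realization* makes each edge $e$ live independently with probability $p(e)$, and blocked otherwise. A seed activates every node that it reaches along live edges.

In round $t$, a policy seeds a node $s_t$ of the residual graph $G_t$, whose node set $V_t$ consists of the $n_t$ inactive nodes. It observes the newly activated set $A_t$. The threshold starts at $\eta_1=\eta\le n$ and becomes $\eta_{t+1}=\max\{0,\eta_t-|A_t|\}$. The process ends when it is zero. We write $\mathrm{OPT}$ for the least expected cost of a policy.

The *truncated influence* $\Gamma_t(v)$ is the expectation of $\min\{\eta_t,I\}$, where $I$ is the spread of $v$ in $G_t$. It is non-increasing in $t$. It lies in $[1,\eta]$ until $v$ is activated or the process ends, and we set it to zero afterwards.

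**Definition 2.1 (Depth).** $G$ has *depth at most* $D\ge1$ if, in every induced subgraph, the cascade from any single seed ends within $D$ steps with probability at least $1-n^{-3}$.

This holds if no directed path has more than $D$ edges. It also holds with $D=\lceil4\beta^{-1}\ln n\rceil$ if every in-weight $\sum_u p(u,v)$ is at most $1-\beta$, because the expected number of live paths with $D$ edges is then at most $n(1-\beta)^D$.

### 2.2 mRR-sets and Their Reuse

An mRR-set has $k_t=n_t/\eta_t$ uniform roots on average, and $k_t$ is non-decreasing. We give each set two *root variables*: a uniformly random order of $V$ and a uniform $\xi\in[0,1)$. Its root set $K_t$ consists of the first $\lfloor k_t+\xi\rfloor$ nodes of $V_t$. As in [1], surviving roots are retained and new roots are uniform. Each node of $V_t$ is a root with probability $1/\eta_t$.

The set also has its own realization $\phi$, and $R_t$ consists of the nodes that reach $K_t$ in $G_t$ under $\phi$. Keeping a clean set and searching from its new roots amounts to keeping $\phi$, since edges into unlisted nodes have not been examined. The update rule is therefore as follows.

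> **Algorithm 1: Update of one mRR-set after round $t$**
> 1. If $R_t\cap A_t\ne\emptyset$, *redraw*: replace $\phi$ by an independent realization.
> 2. Independently, with probability $f_{t+1}$, *refresh*: redraw regardless of pollution.
> 3. Let $R_{t+1}$ be the set of nodes that reach $K_{t+1}$ in $G_{t+1}$ under $\phi$.

A set only grows between redraws. We regard the initial generation as a refresh.

The fractions $f_t$ may depend on the history. Regenerating the pool corresponds to $f_t=1$, and doubling it to $f_t=1/2$. A policy has *refresh budget* $r$ if always $\sum f_t\le r$ over the rounds $t\ge2$ with $\eta_t\ge3\eta/4$. GAAS regenerates when the threshold halves and, at fixed accuracy, doubles its pool $O(\log n)$ times in between. Its schedule thus has $r=O(\log n)$.

Treat the history as fixed, and let $x_t(v)=\Pr[v\in R_t]$. Let $y_t(v)$ be the same probability for a fresh set. By [2, Theorem 3.3],

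$$(1-1/e)\,\Gamma_t(v)\le\eta_t\,y_t(v)\le\Gamma_t(v).\tag{1}$$

**Definition 2.2 (Reuse policy).** A *reuse policy* selects in every round a node whose ratio $x_t(v)/c(v)$ is at least half the maximum.

For instance, take a pool of $Cn^2\ln n$ sets, with $C$ a large constant, regenerated when the threshold halves. Greedy selection on this pool meets the definition in all rounds with high probability. This follows from a Chernoff bound, as $x_t(v)\ge1/n$ and there are at most $(n+1)^n$ histories. We do not analyze the sampling error of smaller pools, such as those in the GAAS implementation.

**Example 2.3.** Take the path $a\to b\to c$ with both probabilities $1/2$ and $\eta=3$, so that every set has one root. Suppose $A_1=\{a\}$. A set rooted at $c$ is clean and contains $b$ with probability $1/4$. It is polluted with probability $1/4$. After the update it contains $b$ with probability $1/4+1/8=3/8$, against $1/2$ for a fresh set. Averaging over the roots gives $x_2(b)=17/24$ and $y_2(b)=18/24$.

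### 2.3 Probabilistic Tools

*Harris's inequality* [10] states that an increasing and a decreasing function of independent bits have non-positive covariance.

*Freedman's inequality* [13] concerns a martingale that starts at zero, has increments of absolute value at most 1, and has total conditional variance at most $\sigma^2$. Its absolute value reaches $z$ with probability at most $2\exp(-z^2/(2\sigma^2+2z/3))$.

Finally, let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $m_t$. The conditional means of $e^{X_t}$ and $e^{-X_t}$ are at most $e^{2m_t}$ and $e^{-m_t/2}$. Markov's inequality then gives, with probability at least $1-2n^{-3}$,

$$\sum X_t\le2\sum m_t+3\ln n,\qquad\sum m_t\le2\sum X_t+6\ln n.\tag{2}$$

## 3 RELATED WORK

**Adaptive Seed Selection.** Golovin and Krause [3] proved the ratio $(1+\ln\eta)^2$ for exact greedy. Esfandiari et al. [4] obtained a single logarithm that also depends on $n$ and the costs, and Al-Thani et al. [5] obtained $4(1+\ln\eta)$. Tang et al. [2] implemented approximate greedy with fresh mRR-sets. These analyses need each seed to be nearly best under the true distribution. A reuse policy can violate this by a polynomial factor.

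**Reuse of Samples.** Q. Guo et al. [6] repair reverse reachable sets across adaptive rounds by keeping extra information, and Peng [7] studies influence maximization on changing networks. Spaeh et al. [8] observe that reusing sketches across greedy iterations creates correlations that invalidate an earlier analysis. That is a finite-sample effect, whereas the bias studied here persists with infinitely many sets.

**Techniques.** Lemma 4.2 uses the pivotal-edge switching behind Russo's formula [11]. Lemma 4.4 combines the lower-tail argument for submodular functions of Chekuri et al. [12] with the classical generating-function bound for critical branching processes. Lemma 4.5 is the standard adaptive submodularity argument of [3].

## 4 GUARANTEES FOR REUSE

### 4.1 Overview

Consider a good node $v$ that the pool underestimates. To keep $v$ hidden, cascades must repeatedly pollute the sets that contain it. We show that they can do so only $O(D\log n)$ times over (Section 4.3). In between, activated roots restore the coverage of $v$ in proportion to the progress made (Section 4.4). The chosen seed must compete with $v$, so this progress grows geometrically (Section 4.5). Hence the policy cannot waste many rounds between two bouts of pollution.

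### 4.2 Reuse Only Underestimates

**Lemma 4.1.** *Fix the history. Condition a stored set on its root variables and on the states in $\phi$ of any fixed set of edges. Then every increasing event of the other edges has at most its probability under a fresh realization. In particular, $x_t(v)\le y_t(v)$.*

*Proof.* Condition also on the round $j$ in which the current $\phi$ was first used. Then $\phi$ is a fresh realization conditioned on $R_i\cap A_i=\emptyset$ for $j\le i<t$. This event is decreasing, and it remains so when some edges are fixed. Apply Harris's inequality and average over $j$. □

### 4.3 The Total Amount of Pollution

For $v\in V_t$, let $R$ be a fresh set of round $t$, and define

$$\rho_t(v)=\frac{\eta_t}{\Gamma_t(v)}\Pr[v\in R,\ R\cap A_t\ne\emptyset\mid A_t].$$

By (1), $\rho_t(v)\in[0,1]$.

**Lemma 4.2.** *If $G$ has depth at most $D$, then for any policy and any $v$, we have $\sum_t\rho_t(v)=O(D\log n)$ with probability at least $1-4n^{-3}$.*

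*Proof.* Fix the history and the seed $s=s_t$. Let $\omega$ be the true realization of $G_t$, and let $A=A_t$ and $B$ be the sets reached from $s$ and $v$ under $\omega$. Let $(\phi,K)$ generate $R$, and put

$$g=\Pr[K\cap A\ne\emptyset,\ K\cap B\ne\emptyset].$$

We first show that

$$\Pr[v\in R,\ R\cap A\ne\emptyset]\le(D+1)g+n^{-2}.\tag{3}$$

Let $F_\phi$ be the event that $v$ reaches $K$ in $G_t-A$ under $\phi$, and define $F_\omega$ likewise. Given $A$, the restrictions of $\phi$ and $\omega$ to $G_t-A$ have the same law. Hence

$$\Pr[v\in R,\neg F_\phi]+\Pr[F_\phi,K\cap A\ne\emptyset]=\Pr[K\cap B\ne\emptyset,\neg F_\omega]+\Pr[F_\omega,K\cap A\ne\emptyset].$$

The two events on the right are disjoint, and each implies that $K$ meets both $A$ and $B$. So the sum is at most $g$.

In the remaining case, $F_\phi$ holds, $K\cap A=\emptyset$, and some $\phi$-live edge $e$ leads from $A$ to a node that reaches $K$ in $G_t-A$. This has probability at most $\sum_ep(e)\Pr[E_e]$. Here $E_e$ is the event that $F_\omega$ holds, $K\cap A=\emptyset$, and $e$ leads from $A$ to a node that reaches $K$ in $G_t-A$ under $\omega$.

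On $E_e$ the edge $e$ is blocked in $\omega$. Making it live multiplies the probability by $p(e)/(1-p(e))\ge p(e)$. In the resulting realization, both $s$ and $v$ reach $K$, and $e$ lies on every live path from $s$ to $K$. A realization has at most $D$ such edges, except on an event of probability $n^{-3}$, where it has at most $n$. The sum is therefore at most $Dg+n^{-2}$, which proves (3).

Next we bound $g$. Either $K$ meets $A\cap B$, or it meets both $A$ and $B\setminus A$. We have

$$\min\{\eta_t,|A\cap B|\}+\min\{\eta_{t+1},|B\setminus A|\}\le\min\{\eta_t,|B|\},$$

so the first case has probability at most $\mathbb E[\Gamma_t(v)-\Gamma_{t+1}(v)]/\eta_t$.

Two given nodes are both roots with probability at most $4/\eta_t^2$. Given $\omega$, the second case thus has probability at most $4\min\{1,|A|/\eta_t\}\min\{1,|B\setminus A|/\eta_t\}$. Given $A$, the last factor has mean at most $\Gamma_t(v)/\eta_t$. Together with (3), this yields

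$$\mathbb E[\rho_t(v)]\le(D+1)\,\mathbb E[\delta_t]+\frac1n,\qquad\delta_t=\frac{\Gamma_t(v)-\Gamma_{t+1}(v)}{\Gamma_t(v)}+4\,\frac{\eta_t-\eta_{t+1}}{\eta_t}.$$

On every run $\sum_t\delta_t\le5(1+\ln\eta)$, and there are at most $n$ rounds. Apply (2) to $\delta_t/5$ and then to $\rho_t(v)$. □

### 4.4 Activated Roots Restore Coverage

Divide the rounds in which $v$ is inactive into *epochs*. An epoch that starts in round $j$ includes round $t$ as long as

$$\sum_{i=j}^{t-1}\rho_i(v)\le\frac14\quad\text{and}\quad\eta_t\ge\frac{\eta_j}2.$$

Its *age* in round $t$ is $a_t=1+\sum_{i=j}^{t-1}|A_i|$, which is at most $\eta_j$.

**Lemma 4.3.** *For every history and every $v\in V_t$, we have $x_t(v)\ge a_t\Gamma_t(v)/(192\eta_t^2)$.*

*Proof.* Take a fresh set in a round $h\in[j,t]$, and ignore refreshes for now. If the set contains $v$, it does so until it is first polluted. By (1), the probability that it contains $v$ and stays clean until round $t$ is at least

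$$\Big(1-\frac1e\Big)\frac{\Gamma_h(v)}{\eta_h}-\sum_{i=h}^{t-1}\rho_i(v)\frac{\Gamma_i(v)}{\eta_i}\ \ge\ \Big(\frac12-\frac1e\Big)\frac{\Gamma_h(v)}{\eta_h}\ \ge\ \frac{\Gamma_t(v)}{8\eta_j}.\tag{4}$$

Now condition a stored set on its refresh times. If the last one lies in $[j,t]$, then (4) already proves the claim.

Otherwise $j>1$. For $h\in[j,t]$, consider the event $K_{h-1}\cap A_{h-1}\ne\emptyset$, which forces a redraw for round $h$. There are at least $k_{h-1}/2$ roots. So for every $\xi$, this event has probability at least

$$1-e^{-|A_{h-1}|/(2\eta_{h-1})}\ge\frac{|A_{h-1}|}{3\eta_{h-1}}.$$

Given $\xi$, it is independent of the relative order of $V_h$, which determines all later roots. We may therefore multiply this bound by (4). The resulting events are disjoint for different $h$, because $h$ is the time of the last redraw.

Since $|A_{j-1}|/\eta_{j-1}\ge1/(2\eta_j)$, summing over $h$ gives $x_t(v)\ge\frac{a_t}{6\eta_j}\cdot\frac{\Gamma_t(v)}{8\eta_j}$. Finally, $\eta_j\le2\eta_t$. □

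### 4.5 The Chosen Seed Makes Progress

A large expected spread might come from a very rare cascade, in which case the age would hardly grow. We rule this out by using the fact that no node has much more coverage than the seed. Let $\ell=\eta_t\max_ux_t(u)$.

**Lemma 4.4.** *Suppose that costs are unit and $G$ has depth at most $D$. Given the history and the seed of a reuse policy, for every $a>0$,*

$$\mathbb E\big[\min\{1,|A_t|/a\}\big]\ge\frac1{3(a/\ell+D+1)}-n^{-3}.$$

*Proof.* Let $F\ge0$ be monotone and submodular with marginal gains at most $\ell$, and let $Z$ contain each node independently. We first recall from [12] why

$$\mathbb E\,e^{-F(Z)/a}\le e^{-\mathbb EF(Z)/(a+\ell)}.\tag{5}$$

Let $F_i$ be the value of $Z$ restricted to the first $i$ nodes. Let $p_i$ be the probability of node $i$, and let $m_i$ be its marginal gain over the earlier members of $Z$. The function $e^{-F_{i-1}/a}$ is decreasing in $Z$, while $1-p_i(1-e^{-m_i/a})$ is increasing. Harris's inequality and $1-e^{-m_i/a}\ge m_i/(a+\ell)$ give

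$$\mathbb E\,e^{-F_i/a}\le\mathbb E\,e^{-F_{i-1}/a}\cdot e^{-p_i\mathbb Em_i/(a+\ell)}.$$

Multiplying these bounds proves (5).

Let $(\phi,K)$ belong to a stored set of round $t$. For disjoint node sets $S$ and $Z$, define

$$F(S,Z)=\eta_t\Pr[K\cap S\ne\emptyset,\text{ or }Z\text{ reaches }K\text{ in }G_t-S\text{ under }\phi].$$

As a function of $Z$, this is a coverage function with marginal gains at most $\ell$. Let $Z_d$ be the set of nodes that the true cascade activates in step $d$, with $Z_0=\{s_t\}$. Put $S_d=Z_0\cup\dots\cup Z_{d-1}$ and $\Psi_d=F(S_d,Z_d)$. Then $\Psi_0=\eta_tx_t(s_t)\ge\ell/2$.

The event defining $\Psi_d$ is increasing in the edges out of $Z_d$. By Lemma 4.1, replacing these edges with independent ones can only raise its probability. After the replacement, their live heads outside $S_{d+1}$ are distributed as $Z_{d+1}$. Hence $\mathbb E[\Psi_{d+1}\mid Z_0,\dots,Z_d]\ge\Psi_d$.

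Given the past, nodes join $Z_{d+1}$ independently. Applying (5) $D+1$ times gives

$$\mathbb E\,e^{-\Psi_{D+1}/a}\le\exp\Big(-\frac{\ell/2}{a+(D+1)\ell}\Big).$$

With probability at least $1-n^{-3}$ we have $Z_{D+1}=\emptyset$, and then $\Psi_{D+1}\le|A_t|$. The lemma follows from $\min\{1,z\}\ge1-e^{-z}$, together with $1-e^{-z}\ge2z/3$ for $0\le z\le1/2$. □

### 4.6 The Complete Analysis

**Lemma 4.5.** *For unit costs, let $Y_t=\eta_t/\max_v\Gamma_t(v)$ and $Y=\max_tY_t$. Then $Y_1\le\mathrm{OPT}$, and $\mathbb EY\le(1+\ln\eta)\mathrm{OPT}$ under any policy.*

*Proof.* Let $C^*$ be the cost of an optimal policy run on the true realization. That policy activates at least $\eta_t$ nodes of $V_t$. Condition on our history and on its own observations so far. The new nodes of $V_t$ that its next seed activates form a cascade in an induced subgraph of $G_t$. Their number, truncated at $\eta_t$, thus has mean at most $\max_v\Gamma_t(v)$.

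It follows that $Y_t\le\mathbb E[C^*\mid\text{history before round }t]$. The right side is a martingale, so Doob's inequality gives $\Pr[Y\ge y]\le\mathrm{OPT}/y$. Integrate, using $Y\le\eta$. □

**Theorem 4.6.** *With unit costs and depth at most $D$, every reuse policy has expected cost $O(D(\mathrm{OPT}+D)\log^4n)$, whatever its refresh schedule.*

*Proof.* Fix $v$, and put $z_t=\min\{1,|A_t|/a_t\}$. Inside an epoch, $a_{t+1}\ge2^{z_t}a_t$, so each epoch contributes at most $1+\log_2\eta$ to $\sum z_t$. There are at most $4\sum_t\rho_t(v)+\log_2\eta+1$ epochs.

By Lemma 4.2 and (2), the conditional means of the $z_t$ sum to $O(D\log^2n)$, except with probability $6n^{-3}$. Lemma 4.3 gives $a_t/\ell\le192\eta_t/\Gamma_t(v)$. By Lemma 4.4 and a union bound, with probability at least $1-6n^{-2}$ every node $v$ satisfies

$$\sum_{t:\,v\in V_t}\frac1{\eta_t/\Gamma_t(v)+D}=O(D\log^2n).\tag{6}$$

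Group the rounds by $\lfloor\log_2\eta_t\rfloor$. For one group, let $v$ maximize truncated influence in its last round. Then $\eta_t/\Gamma_t(v)\le2Y$ throughout the group. By (6), the group has $O(D(Y+D)\log^2n)$ rounds.

There are $O(\log n)$ groups, and the failure event adds $O(1)$ to the expected cost. Lemma 4.5 completes the proof. □

In particular, with unit costs and in-weights at most $1-\beta$, the ratio is $O(\beta^{-2}\log^6n)$.

**Theorem 4.7.** *With arbitrary costs, every reuse policy has expected cost at most $2\eta\cdot\mathrm{OPT}$.*

*Proof.* Let $c_t$ be the least cost in $V_t$. Every node has $x_t(v)\ge1/\eta_t$, so Lemma 4.1 and (1) give

$$c(s_t)\le2c_t\eta_tx_t(s_t)\le2c_t\Gamma_t(s_t).$$

Seeds outside $V_t$ activate only nodes outside $V_t$, and there are fewer than $\eta$ of those. On the same realization, an optimal policy therefore pays $C^*\ge c_t$. The expected cost is at most $2\,\mathbb E\sum_tc_t(\eta_t-\eta_{t+1})\le2\eta\,\mathbb EC^*$. □

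**Discussion.** The bias disappears if a polluted set keeps its realization, in the spirit of [6]. This does not require storing edges. Store each set in breadth-first levels, and mark the level boundaries and the levels that start a search from new roots. Given this list, the out-edges of different nodes are independent. A node in a root level has no live edge to an earlier level. Any other listed node has at least one live edge to the preceding level and none to the levels before it. Resampling the edges among listed nodes under these constraints, deleting $A_t$, and searching again gives $x_t=y_t$ for every fixed history.

## 5 HARD INSTANCES

Both constructions have $n=4\eta$ nodes after padding with isolated nodes. Of these, $3\eta$ are *leaves*, and each leaf has an edge of probability $1/2$ from exactly one *hub*. Hubs have no other out-edges, and leaves have none. Seeding all hubs reaches the target except with probability $e^{-\eta/6}$, by Hoeffding's inequality.

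Call a set *loaded* if it contains a hub but has no hub as a root. While $\eta_t\ge3\eta/4$, we have $k_t=1+3\eta/\eta_t\in[4,5]$. So **a redrawn set is unloaded with probability at least $1/32$**, whatever its roots. Also, the roots of a set change after round $t$ with probability at most

$$|A_t|/\eta_t+k_{t+1}-k_t.\tag{7}$$

### 5.1 Unit Costs

**Theorem 5.1.** *There is a constant $C$ with the following property. For every $r\ge0$ and every integer $D\ge C(1+r)$, there is an acyclic unit-cost instance whose longest path has $D$ edges, with $\eta=\Theta(D^4\ln^2D)$ and $\mathrm{OPT}=\Theta(\sqrt\eta)$. On it, every reuse policy with refresh budget $r$ has expected cost at least $D\cdot\mathrm{OPT}/(C(1+r))$.*

For $r=O(\log n)$, this matches Theorem 4.6 up to logarithmic factors and gives the ratio $\tilde\Omega(\eta^{1/4})$.

The idea is that a cascade through $L$ layers has $L$ chances to meet a stored set, but only one chance to activate the hub behind it. Buying good seeds then hides the remaining good seeds.

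**Construction.** Let $L=D-2$ and $\Lambda=\lceil C_0(1+r)\rceil$. Let $\alpha$ be the least multiple of 4 above $C_0L\ln L$. Here $C_0$ is a large constant, and $C$ is large enough that $\Lambda\le L$. Set

$$\eta=\alpha^2L^2,\qquad M=\alpha L/4,\qquad w=\alpha M,\qquad q=4\Lambda\alpha.$$

The graph has four parts.

- There are $M$ hubs, each with $12\alpha L$ leaves.
- There are $L$ *layers* of $w$ nodes. Each node has an edge of probability $1/w$ to every node of the next layer. Each node of the last layer has an edge of probability $1/M$ to every hub.
- There are $\alpha L$ *feeders*. Each has an edge of probability $1/w$ to every node of the first layer, and an edge of probability $10/M$ to every hub.
- There are $\lfloor\eta/(2q)\rfloor$ disjoint *stars* of $q$ nodes. A center activates its whole star with certainty.

Seeding the hubs shows that $\mathrm{OPT}\le M+1$. Every node has influence $O(\alpha L)$, so Lemma 4.5 gives $\mathrm{OPT}=\Theta(\sqrt\eta)$.

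**Lemma 5.2.** *Suppose that each layer has lost at most $w/(20L)$ nodes. Under a fresh realization, $\alpha$ given feeders together reach between $\alpha/2$ and $2\alpha$ nodes of every layer, except with probability $2e^{-\alpha/(67L)}$. The same holds for the nodes that reach a given hub.*

*Proof.* Let $N_0=\alpha$, and let $N_1,\dots,N_L$ be the counts in the order of exploration. While $N_l\le2\alpha$, the next count is binomial with mean between $(1-\frac1{10L})N_l$ and $N_l$.

Stop at the first count outside $[\alpha/2,2\alpha]$. The accumulated drift is at most $\alpha/5$. Exposing the nodes one at a time, the deviations from the means form a martingale with increments at most 1 and total conditional variance at most $2\alpha L$. Leaving the interval requires a deviation of at least $\alpha/4$, so Freedman's inequality gives the bound. □

*Proof of Theorem 5.1.* Split the feeders into *blocks* of $\alpha$ in the order of purchase, and let $J=\lfloor L/3000\rfloor$. Feeders are identical, so we may assign coins in advance to the first feeder bought, the second, and so on.

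By Lemma 5.2 and a Chernoff bound, with probability at least $1/2$ each of the first $J$ blocks, if bought, activates between $\alpha/2$ and $2\alpha$ nodes per layer and at most $24\alpha$ hubs. Lemma 5.2 applies throughout because $2\alpha J\le w/(20L)$. Assume this event. Each block then activates at most $300\eta/L$ nodes.

Follow the policy until $\eta/5$ nodes are active or $J$ blocks are complete. As long as it buys only feeders and star centers, at most $\eta/4$ nodes are active. Moreover, a feeder, a star and at least $M/2$ hubs remain.

*Step 1: only feeders and star centers are bought.* A set contains at most five hubs. Let $H$ be the expected number of hubs in $R_t$. These hubs are determined by the roots and the hub-to-leaf edges.

A layer node reaches at most $L$ layer nodes on average, and it reaches a given hub with probability at most $1/M$. The edges of an unbought feeder have not affected any pollution, so they are still independent. By Lemma 4.1 and the symmetry of the remaining hubs,

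$$x_t(\text{hub})\le\frac{2H}M,\qquad x_t(\text{layer node})\le\frac L{\eta_t}+\frac HM,\qquad\frac{9H}M\le x_t(\text{feeder})\le\frac{L+1}{\eta_t}+\frac{11H}M.$$

A star center has $\eta_tx_t\ge(1-1/e)q\ge10L$, and a node without out-edges has $\eta_tx_t=1$. So only feeders and centers attain half the maximum.

*Step 2: buying a feeder requires many loaded sets.* Let $u_t$ be the probability that a set is loaded. Then $H\le5(u_t+M/\eta_t)$. If a feeder is bought, then

$$L+56+55\eta u_t/M\ge(1-1/e)q/2.$$

Since $qM/\eta=\Lambda/L$, this implies $u_t\ge\Lambda/(200L)$.

*Step 3: each block unloads a constant fraction of them.* Consider the round in which the first feeder of a completed block is bought. Call a set *thick* if it has at least $\alpha/2$ nodes in every layer. Apply Lemma 5.2 with a union bound over hubs and redraw times. A set is loaded but not thick with probability at most $2\eta Me^{-\alpha/(67L)}\le\Lambda/(400L)$.

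The law of the set is invariant under permutations of the inactive nodes within each layer. Conditioned on being loaded and thick, it therefore avoids the nodes that this block activates with probability at most

$$\Big(1-\frac\alpha{2w}\Big)^{\alpha L/2}\le e^{-1}<\frac12.$$

If it does not avoid them, it is redrawn during the block, and its first redraw leaves it unloaded with probability at least $1/32$. So in each completed block, a set changes from loaded to unloaded with probability at least $\Lambda/(25600L)$.

*Step 4: sets rarely become loaded.* An unloaded set can become loaded in three ways.

- It is refreshed. This happens at most $r$ times in expectation.
- Its roots change. By (7), this happens at most twice in expectation.
- It contains no hub and is polluted. Then $A_t$ reaches a root along a live path that avoids the hubs.

For the third way, note that at most $3\alpha LJ$ feeders and layer nodes are activated. Each reaches at most $L$ layer nodes on average. By Lemma 4.1, the expected number of such pollutions is at most $(\eta/4+3\alpha L^2J)/(3\eta/4)\le1$.

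Hence a set changes from loaded to unloaded at most $4+r$ times in expectation.

*Step 5: conclusion.* For large $C_0$ we have $J\Lambda/(25600L)>4+r$. By Steps 3 and 4, the policy cannot complete $J$ blocks. So when $\eta/5$ nodes are active, feeders account for at most $300\eta J/L\le\eta/10$ of them. The policy has then bought at least $\eta/(10q)=ML/(10\Lambda)$ stars. This happens with probability at least $1/2$, while $\mathrm{OPT}\le M+1$. □

### 5.2 Arbitrary Costs

With arbitrary costs, hiding one node for one round can be expensive, and no depth is needed.

**Theorem 5.3.** *For all large $\eta$, there is an instance of depth 2, with costs in $[\eta^{-O(1)},1]$, on which every reuse policy with refresh budget 0 has expected cost $\Omega(\eta)\cdot\mathrm{OPT}$.*

*Proof.* Use one hub $h$, of cost $2000/\eta$. Add a node $g$ with edges of probability 1 to all leaves. Add $N=\lceil64\ln\eta\rceil$ *decoys* of cost $2^{-N}\eta^{-3}$, each with an edge of probability $1/2$ to $h$. All nodes other than $h$ and the decoys cost 1.

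Buying the decoys, then $h$ if needed, and then $g$ if needed gives

$$\mathrm{OPT}\le N2^{-N}\eta^{-3}+2^{-N}\cdot2000/\eta+e^{-\eta/6}=O(2^{-N}/\eta).$$

A reuse policy also starts with the decoys, since each has $x_t\ge1/\eta$. With probability $2^{-N}$ they all fail to activate $h$. Consider this history, and let $u_t$ be the probability that a set is loaded.

A loaded set contains the next decoy with probability at least $1/2$, because that decoy's edge has not affected any earlier pollution. An unloaded set becomes loaded only if its roots change. By (7),

$$u_{t+1}\le\tfrac{63}{64}u_t+7/\eta.$$

After $N$ rounds, $x_{N+1}(h)\le u_{N+1}+2/\eta\le500/\eta$. The ratio of $h$ is then at most $1/4$, while that of $g$ is at least $3/4$. So the next seed costs 1, and the expected cost is at least $2^{-N}$. □

This theorem concerns the multiplicative ratio, and an additive term of one seed would absorb the loss. No additive constant absorbs the loss in Theorem 5.1.

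## 6 CONCLUSION

Under independent cascade, keeping clean mRR-sets and redrawing polluted ones gives a conservative estimator that partly repairs itself. For reuse policies with unit costs, the worst-case factor multiplying $\mathrm{OPT}$ is the cascade depth, up to logarithms. With arbitrary costs and no early refresh, the worst-case ratio is $\Theta(\eta)$. These worst-case results are compatible with the low seed costs measured in [1].

Our unit-cost lower bound reaches depths of about $\eta^{1/4}$, and the exact worst case as a function of $\eta$ alone remains open. So do small pools, larger batches and the linear threshold model.
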